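\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\QS}{\mathrm{QS}}
\newcommand{\D}[2]{D(#1\,\Vert\,#2)}

\title{\bf The Power of Exact Tests for Algebraic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
A randomized test is exact if its rejection probability is the same at every point of the null model. We determine the asymptotic power of exact tests for all algebraic models of contingency tables of a fixed format. At a fixed level, the best error exponent against a positive table is the least R\'enyi divergence, over all orders above one, from the complex variety of the model to that table. Near a positive point of the model, smooth or singular, the limiting power functions are characterized by the ideal of the tangent cone. Among the quasisymmetry models $\QS_t$ with at least three categories, only the classical model loses no error exponent to exactness.
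\end{abstract}

\bigskip

\noindent
{\bf Keywords:} contingency tables; algebraic statistics; similar tests; quasisymmetry; Stein's lemma; R\'enyi divergence; tangent cones.

\section{Introduction}

Suppose that a square table of counts is to be tested for quasisymmetry. The classical model is toric, so conditioning on a sufficient statistic removes its parameters. The Markov bases of \citet{DS} make this practical, and \citet{Rap} worked out the moves. After randomization at the critical value, the resulting test is \emph{exact}, or similar: it rejects with probability exactly $\alpha$ under every distribution in the model.

\citet{KMS} placed classical quasisymmetry in a family $\QS_t$, $0\le t\le 1$, whose other end is the Pearsonian model. They showed that the Markov basis deforms to a generating set for the ideal of $\QS_t$, and they suggested that these polynomials be used for exact inference. However, conditioning gives nothing once $t>0$, because the minimal sufficient statistic is then the whole table. This raises a question that concerns every model given by polynomial equations. How powerful can an exact test be when the model is not toric?

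Exact tests that do not come from conditioning have a long history. \citet{Wij} built them in continuous exponential families by means of differential operators, and \citet{Lin} studied them through ideals of analytic functions. For multinomial data, \citet{McC} used power polynomials to construct exact tests and to decide when unbiased tests exist. \citet{ZRW} decided the existence of exact $p$-values with nontrivial power when both hypotheses are polytopes of distributions. The efficiency of conditional tests was proved by \citet{Mic}. Our goal is to find the optimal asymptotic power of exact tests for an arbitrary algebraic model $M$. We do this for fixed positive alternatives, and for local alternatives at a positive point of $M$. The number of cells stays fixed as the sample size $n$ grows, and tests may be randomized.

For a fixed alternative $q$, the benchmark is Stein's lemma, in the form given by \citet{Hoe}. If the size need only be \emph{at most} $\alpha$, then the error of the second kind decays with exponent $\min_{p\in M}\D pq$, where $D$ is the Kullback--Leibler divergence. We prove that the optimal exponent for exact tests is
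\begin{equation}\label{eq:DV}
D_V(q)\,=\,\inf_{z\in V}\ \inf_{s>1}\ \frac{1}{s-1}\,\log\sum_i |z_i|^s\,q_i^{1-s}.
\end{equation}
Here $V$ is the complex Zariski closure of $M$ in the hyperplane $\sum_i z_i=1$. Thus tables with negative or non-real entries enter Stein's lemma, through their R\'enyi divergences. Formula (\ref{eq:DV}) is a special case of Theorem~\ref{thm:main}. That theorem says which exponents can be attained against all positive alternatives at once, and it allows the level to decay exponentially.

For local alternatives, the benchmark is the theorem of \citet{Che}, developed for algebraic models by \citet{Drt}. It describes the likelihood ratio test in terms of the real tangent cone of $M$. \citet{BN} showed that asymptotically similar tests have a flat local power curve where the gradient of the constraint vanishes. Theorem~\ref{thm:local} identifies all limiting power functions of exact tests. They are governed by the \emph{ideal} of the algebraic tangent cone, which need not be radical. Two models with the same real tangent cone can therefore behave differently.

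The plan is as follows. Section~2 sets up exact tests in terms of ideals. Section~3 states the theorem on error exponents and proves that its conditions are necessary. In Section~4 we construct the tests. Section~5 derives (\ref{eq:DV}), characterizes the models for which exactness costs no exponent, and treats the family $\QS_t$. Section~6 is devoted to local power.

\section{Exact Tests}

We consider tables with $k$ cells. Let $\Delta\subset\R^k$ be the probability simplex and $\Delta^\circ$ its subset of positive points. For $z\in\C^k$ we write
\[
\sigma(z)=z_1+\cdots+z_k,\qquad |z|=(|z_1|,\ldots,|z_k|),\qquad \Vert z\Vert=|z_1|+\cdots+|z_k|.
\]
The data form a multinomial table $u\in\mathbb N^k$ of size $\sigma(u)=n$. A real function $\psi$ on the tables of size $n$ defines the form
\[
F_\psi(z)\,=\,\sum_{\sigma(u)=n}\psi(u)\binom nu z^u .
\]
A \emph{test} is such a function with values in $[0,1]$, and $F_\psi(p)$ is its probability of rejection under $p\in\Delta$. A form $F$ of degree $n$ comes from a test if and only if both $F$ and $\sigma^n-F$ have nonnegative coefficients \citep[Lemma~3]{McC}.

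Let $M\subset\Delta$ be a nonempty model. A test is \emph{conservative} at level $\alpha$ if $F_\psi\le\alpha$ on $M$. It is \emph{exact} at level $\alpha$ if $F_\psi=\alpha$ on $M$. Let $\I$ be the ideal generated by the real forms that vanish on $M$. Exactness means that
\begin{equation}\label{eq:exact}
F_\psi-\alpha\,\sigma^n\,\in\,\I .
\end{equation}
Let $\widehat V\subset\C^k$ be the zero set of $\I$, and put $V=\widehat V\cap\{\sigma=1\}$. By (\ref{eq:exact}), the models $M$ and $V\cap\Delta$ have the same exact tests. We assume throughout that $M$ is \emph{algebraic}, meaning that $M=V\cap\Delta$.

\begin{example}\label{ex:QS}
Fix $I\ge3$ and $t\in[0,1]$, and let $k=I^2$. The quasisymmetry model of \citet{KMS} has the parametrization
\begin{equation}\label{eq:QS}
p_{ii}=x_{ii},\qquad p_{ij}=x_{ij}(1+a_i-ta_j)\quad\text{for } i\ne j,\qquad\text{where } x_{ij}=x_{ji}.
\end{equation}
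We write $\QS_t$ for the smallest algebraic model that contains the probability tables of this form. Its ideal contains the cubic $P_t=P'p_{12}+P''p_{21}$, where
\begin{equation}\label{eq:cubic}
\begin{aligned}
P'&=(1+t+t^2)\,p_{23}p_{31}+t\,(p_{23}p_{13}+p_{32}p_{31}-p_{32}p_{13}),\\
P''&=-(1+t+t^2)\,p_{32}p_{13}+t\,(p_{23}p_{31}-p_{23}p_{13}-p_{32}p_{31}).
\end{aligned}
\end{equation}
For $I=3$ the ideal is prime and generated by $P_t$. For $t=0$ and any $I$, it is generated by differences of monomials \citep[\S3]{KMS}. \hfill$\diamondsuit$
\end{example}

The next statement explains why conditional inference stops at $t=0$.

\begin{proposition}
For $0<t\le1$, no two distinct tables of size $n$ have proportional likelihood functions on $\QS_t$.
\end{proposition}

\begin{proof}
Suppose that $p^u-cp^v$ vanishes on $\QS_t$. It is homogeneous, so it vanishes identically under the substitution (\ref{eq:QS}). For $t>0$, the polynomials $x_{ij}$ with $i\le j$ and $1+a_i-ta_j$ with $i\ne j$ are irreducible and pairwise non-proportional. Unique factorization gives $u=v$.
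\end{proof}

We close this section with some notation from information theory. For $x\in\Delta$ and any nonnegative vector $y$, not necessarily of sum one, set
\[
\D xy=\sum_i x_i\log\frac{x_i}{y_i}\qquad\text{and}\qquad H(x)=-\sum_i x_i\log x_i .
\]
The function $D$ takes values in $(-\infty,\infty]$. It is jointly convex and lower semicontinuous. For a compact set $N\subset\Delta$ we write $\D xN=\min_{p\in N}\D xp$. There are at most $(n+1)^k$ tables $u$ of size $n$, and each satisfies
\begin{equation}\label{eq:types}
(n+1)^{-k}\,e^{-n\D{u/n}{y}}\,\le\,\binom nu y^u\,\le\,e^{-n\D{u/n}{y}} .
\end{equation}
See \citet[Chapter 11]{CT}.

\section{Error Exponents}

Fix a sequence of levels $\alpha_n\in(0,1)$ and a real number $r\ge0$ such that
\begin{equation}\label{eq:levels}
\limsup_n\,\alpha_n<1\qquad\text{and}\qquad -\tfrac1n\log\alpha_n\to r .
\end{equation}
A constant level corresponds to $r=0$. A \emph{target} is an arbitrary function $\tau:\Delta^\circ\to[0,\infty)$. A sequence of tests $\psi_n$ \emph{attains} $\tau$ if
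\[
\liminf_n\ -\tfrac1n\log\bigl(1-F_{\psi_n}(q)\bigr)\,\ge\,\tau(q)\qquad\text{for all } q\in\Delta^\circ .
\]
Composite alternatives are covered by letting $\tau$ vanish outside the alternative. We attach to $\tau$ the function
\[
w(x)\,=\,\sup_{q\in\Delta^\circ}\bigl(\tau(q)-\D xq\bigr)_+\,,\qquad x\in\Delta .
\]
Roughly speaking, the target allows us to accept a table near $nx$ with probability $e^{-nw(x)}$.

The answer for conservative tests is due to \citet{Hoe}. His test rejects when $n\D{u/n}{M}>\log(1/\alpha_n)+k\log(n+1)$. By (\ref{eq:types}) and compactness, it is conservative at level $\alpha_n$ and it attains the target
\[
K_r(q)\,=\,\min\bigl\{\D xq\,:\,x\in\Delta,\ \D xM\le r\bigr\}.
\]
No conservative test does better. The inequality $\tau\le K_r$ is condition (a) in the following theorem, which is our first main result.

\begin{theorem}\label{thm:main}
Let $M$ be an algebraic model and let the levels $\alpha_n$ satisfy (\ref{eq:levels}). A target $\tau$ is attained by a sequence of exact tests of levels $\alpha_n$ if and only if both of the following hold:
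\begin{itemize}
\item[\rm(a)] $w(x)=0$ for all $x\in\Delta$ with $\D xM\le r$;
\item[\rm(b)] for each complex point $z\in V$ there exists $x\in\Delta$ with $\D x{|z|}+w(x)\le0$.
\end{itemize}
\end{theorem}

Each point of $V$ thus imposes one constraint. Exact tests are limited by nothing other than these constraints and Hoeffding's.

\begin{proof}[Proof of necessity]
Suppose that the exact tests $\psi_n$ attain $\tau$, and let $z\in V$. By (\ref{eq:exact}) we have $F_{1-\psi_n}(z)=1-\alpha_n$. Pick a term of largest modulus in this sum. By (\ref{eq:types}), its table $u_n=nx_n$ satisfies
\begin{equation}\label{eq:bigterm}
1-\psi_n(u_n)\,\ge\,(1-\alpha_n)(n+1)^{-k}\,e^{\,n\D{x_n}{|z|}} .
\end{equation}
All $x_n$ lie in the face of $\Delta$ given by the support of $z$, and $\D{\cdot}{|z|}$ is continuous on that face. Pass to a subsequence with $x_n\to x$. The left side of (\ref{eq:bigterm}) is at most one, so $\D x{|z|}\le0$. For any $q\in\Delta^\circ$, the single table $u_n$ contributes at least
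\[
\exp\bigl(n\D{x}{|z|}-n\D{x}{q}-o(n)\bigr)
\]
to $1-F_{\psi_n}(q)$. Hence $\tau(q)-\D xq\le-\D x{|z|}$ for all $q$. This proves (b).

For $z=p\in M$, condition (b) forces $x=p$ and $w(p)=0$. This is (a) when $r=0$. Now let $r>0$, and suppose that $\D xp\le r$ and $\D xq<\tau(q)$ for some $p\in M$ and $q\in\Delta^\circ$. After moving $x$ slightly towards $p$, both inequalities are strict. Choose tables $u_n$ supported in the support of $p$, with $u_n/n\to x$. The bound $F_{\psi_n}(p)\le\alpha_n$ and (\ref{eq:types}) give $\psi_n(u_n)\to0$. Hence $1-F_{\psi_n}(q)\ge e^{-n\D xq-o(n)}$, a contradiction.
\end{proof}

\begin{remark}\label{rem:subseq}
This proof also works if $\tau$ is attained only along a subsequence of sample sizes. The proof of (a), including the case $r=0$, uses only that the tests are conservative.
\end{remark}

\section{Constructing the Tests}

We now prove that (a) and (b) suffice. We start with an inexact test that ignores a small fraction of the sample. Its failure to be exact is a form that turns out to be small on $\widehat V$. We replace this form by one with the same values on $\widehat V$ and with small coefficients, and we subtract the latter from the test.

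Call a function $W:\Delta\to[0,\infty)$ a \emph{weight} if it is continuous and $H-W$ is concave. Set
\[
\Phi_W(z)\,=\,\max_{x\in\Delta}\bigl(-\D x{|z|}-W(x)\bigr)\,=\,\max_{x\in\Delta}\bigl(x\cdot\log|z|+H(x)-W(x)\bigr),\qquad z\in\C^k .
\]
This function is lower semicontinuous because it is a supremum of continuous functions into $[-\infty,\infty)$. It is upper semicontinuous because $\Delta$ is compact. Being a continuous supremum of plurisubharmonic functions, it is plurisubharmonic. We have $\Phi_W(\lambda z)=\Phi_W(z)+\log|\lambda|$. Moreover, $\Phi_0(z)=\log\Vert z\Vert$, and $\Phi_W-\Phi_0$ is bounded on $\C^k\setminus\{0\}$.

The first half of the next proof is a known argument for extending sections with subexponential loss. It comes from Arakelov geometry; see \citet{Zha} and the appendix of \citet{Bos}.

\begin{lemma}\label{lem:correct}
Fix a weight $W$ and numbers $\varepsilon\in(0,1)$ and $\delta>0$. Put $m=\lfloor(1-\varepsilon)n\rfloor$ and
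\[
\Phi=(1-\varepsilon)\Phi_W+\varepsilon\,\Phi_0,\qquad
G_n(z)=\sigma(z)^{n-m}\sum_{\sigma(u)=m}e^{-mW(u/m)}\binom mu z^u .
\]
The following holds for all large $n$. If $R$ is a real form of degree $n$ with $|R|\le e^{n(\Phi-\delta)}$ on $\widehat V$, then $R$ is congruent modulo $\I$ to a real form $R'$ of degree $n$ whose coefficients are, in absolute value, at most $e^{-n\delta/2}$ times the corresponding coefficients of $G_n$.
\end{lemma}

\begin{proof}
The set $\Omega=\{\Phi<0\}$ is a bounded pseudoconvex domain, and $Y=\widehat V\cap\Omega$ is a closed analytic subset. We use two standard facts \citep[Chapters V and VIII]{GR}. The holomorphic functions on $Y$ form a Fr\'echet space under locally uniform convergence. By Cartan's Theorem~B, each of them extends holomorphically to $\Omega$. The open mapping theorem now gives a constant $C$ such that every holomorphic function on $Y$ bounded by $1$ has an extension that is bounded by $C$ on the compact set $\{\Phi\le-\delta/4\}$. This constant does not depend on $n$.

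Let $g$ be such an extension of $e^{n\delta}R$, and put
\[
\widetilde R(z)\,=\,\frac{e^{-n\delta}}{2\pi}\int_0^{2\pi}e^{-\mathrm{i}n\vartheta}\,g(e^{\mathrm{i}\vartheta}z)\,d\vartheta .
\]
This is a form of degree $n$. It agrees with $R$ on $Y$, and hence on $\widehat V$. By homogeneity, $|\widetilde R|\le Ce^{n(\Phi-3\delta/4)}$ on all of $\C^k$. Let $R'$ be obtained from $\widetilde R$ by taking real parts of the coefficients. Then $R'=R$ on $M$, so $R'-R\in\I$. Cauchy's inequality on the tori $|z|=e^y$ bounds the coefficient of $z^u$ by
\begin{equation}\label{eq:cauchy}
|R'_u|\,\le\,Ce^{-3n\delta/4}\,e^{\,n\Lambda(u/n)},\qquad\text{where}\quad \Lambda(x)=\inf_{y\in\R^k}\bigl(\Phi(e^y)-x\cdot y\bigr).
\end{equation}
Both $H-W$ and $H$ are concave and continuous. The minimax theorem therefore gives
\[
\Lambda(x)\,=\,\max\bigl\{(1-\varepsilon)(H-W)(x')+\varepsilon H(x'')\,:\,x',x''\in\Delta,\ (1-\varepsilon)x'+\varepsilon x''=x\bigr\}.
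\]

Take a maximizer $(x',x'')$ for $x=u/n$. Round each entry of $(1-\varepsilon)nx'$ up or down so as to get a table $u'$ of size $m$. Then $u''=u-u'$ is a table of size $n-m$. We have $u'/m=x'+O(1/n)$ and $u''/(n-m)=x''+O(1/n)$. By (\ref{eq:types}) and uniform continuity, the coefficient of $z^u$ in $G_n$ is at least
\[
e^{-mW(u'/m)}\binom m{u'}\binom{n-m}{u''}\,\ge\,e^{\,n\Lambda(u/n)-o(n)},
\]
uniformly in $u$. Comparison with (\ref{eq:cauchy}) finishes the proof.
\end{proof}

\begin{proposition}\label{prop:core}
Let the levels $\alpha_n$ satisfy (\ref{eq:levels}). Let $A$ be a weight whose closed support is disjoint from $\{x:\D xM\le r\}$, and suppose that
\begin{equation}\label{eq:amoeba}
\log|\sigma(z)|\,\le\,\Phi_A(z)\qquad\text{for all } z\in\widehat V .
\end{equation}
For every sufficiently small $\varepsilon>0$ there are exact tests $\psi_n$ of levels $\alpha_n$ such that
\[
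1-F_{\psi_n}(q)\,\le\,e^{\,n(1-\varepsilon)\Phi_A(q)+o(n)}\qquad\text{uniformly in } q\in\Delta .
\]
\end{proposition}

\begin{proof}
All $o(n)$ terms below are uniform in the tables and points involved.

\smallskip\noindent
{\bf Step 1.} \emph{A second weight.} For $0<\eta<1$, let $M_\eta$ be the set of all $p'\in\Delta$ such that $p'\ge(1-\eta)p$ entrywise for some $p\in M$. These sets are compact, and they decrease to $M$ as $\eta\to0$. Relative to $\Delta$, the set $M$ lies in the interior of $M_{\eta/2}$, and $M_{\eta/2}$ lies in the interior of $M_\eta$.

Put $\rho=r/(1-\varepsilon)$. By compactness and lower semicontinuity, we have $\D x{M_\eta}>\rho$ on the support of $A$ as soon as $\eta$ and $\varepsilon$ are small. Fix such $\eta$ and $\varepsilon$, and define
\[
B(x)\,=\,\bigl(\rho-\D x{M_\eta}\bigr)_+ .
\]
Every point of $M_\eta$ is the endpoint of a segment in $M_\eta$ whose other points are positive. Hence $\D x{M_\eta}$ is also the infimum of $\D x{p'}$ over the positive $p'\in M_\eta$. So $H(x)+\D x{M_\eta}$ is an infimum of linear functions of $x$, and thus concave and upper semicontinuous. It is lower semicontinuous by compactness. It follows that $B$ is a weight. By construction,
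\[
AB=0\ \text{ and }\ B\le\rho\ \text{ on }\Delta,\qquad\qquad A=0\ \text{ and }\ B=\rho\ \text{ on }M_\eta .
\]
The sum $W=A+B$ is a weight, because $H-W=\min(H-A,H-B)$. We claim that
\begin{equation}\label{eq:min}
\Phi_W(p)\,\ge\,\min\bigl(\Phi_A(p),\Phi_B(p)\bigr)\qquad\text{for all } p\in\Delta .
\end{equation}
Suppose that $B(p)=0$; the case $A(p)=0$ is symmetric. Let $x$ attain the maximum that defines $\Phi_A(p)$. If $B(x)=0$ then $\Phi_W(p)\ge\Phi_A(p)$. Otherwise, let $x'$ be the first zero of $B$ on the segment from $x$ to $p$. The function $A$ vanishes on the segment before $x'$, so $W(x')=0$ by continuity. By convexity, $\D{x'}p\le\D xp$. We again get $\Phi_W(p)\ge\Phi_A(p)$.

\smallskip\noindent
{\bf Step 2.} \emph{An inexact test.} Let $m=\lfloor(1-\varepsilon)n\rfloor$ and $\kappa=e^{m\rho}\alpha_n/(1-\alpha_n)$. By (\ref{eq:levels}), we have $\log\kappa=o(n)$. On tables $u=mx$ of size $m$ we define the test
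\[
\chi(u)\,=\,\frac{\kappa\, e^{-mB(x)}}{e^{-mA(x)}+\kappa\, e^{-mB(x)}}\,.
\]
Since $AB=0$, the denominator lies between $\min(1,\kappa)$ and $1+\kappa$. Thus
\begin{equation}\label{eq:chi}
\chi(u)=e^{-mB(x)+o(n)},\qquad 1-\chi(u)=e^{-mA(x)+o(n)},\qquad \chi(u)=\alpha_n\ \text{ if } x\in M_\eta .
\end{equation}
The failure of $\chi$ to be exact is measured by the form
\begin{equation}\label{eq:S}
S\,=\,F_\chi-\alpha_n\sigma^m\,=\,(1-\alpha_n)\sigma^m-F_{1-\chi}.
\end{equation}
We put $R=\sigma^{n-m}S$.

\smallskip\noindent
{\bf Step 3.} \emph{The form $R$ is small on $\widehat V$.} Let $z\in\widehat V$ with $\Vert z\Vert=1$, and write $p=|z|\in\Delta$. We have $\Phi_B(p)\ge-B(p)\ge-\rho$ and $\alpha_n=e^{-m\rho+o(n)}$. The first expression in (\ref{eq:S}), together with (\ref{eq:types}) and (\ref{eq:chi}), gives
\[
|S(z)|\,\le\,F_\chi(p)+\alpha_n\,\le\,e^{m\Phi_B(p)+o(n)}.
\]
The second expression in (\ref{eq:S}), together with (\ref{eq:amoeba}), gives
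\[
|S(z)|\,\le\,|\sigma(z)|^m+F_{1-\chi}(p)\,\le\,e^{m\Phi_A(p)+o(n)}.
\]
By (\ref{eq:min}) we obtain $|S(z)|\le e^{m\Phi_W(p)+o(n)}$. We need to gain an exponential factor over this bound. There are two cases.

Suppose first that $p$ is not in the interior of $M_{\eta/2}$. These $z$ form a compact set. On it we have $|\sigma(z)|<1$. Indeed, equality would make $z$ a scalar multiple of $p$, and then $p\in V\cap\Delta=M$. Hence $|\sigma(z)|^{n-m}\le e^{-n\delta_1}$ for a constant $\delta_1>0$.

Suppose next that $p\in M_{\eta/2}$. By (\ref{eq:chi}), only tables $u=mx$ with $x\notin M_\eta$ contribute to $S$. For these, $\D xp$ is bounded below by a positive constant, and we may assume that it is finite. The point $p'=(1-\frac\eta2)p+\frac\eta2x$ lies in $M_\eta$, and $\D x{p'}\le(1-\frac\eta2)\D xp$ by convexity. Therefore
\[
B(x)+\D xp\ \ge\ \rho-\D x{p'}+\D xp\ \ge\ \rho+\tfrac\eta2\D xp\ \ge\ \rho+\delta_2
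\]
for a constant $\delta_2>0$. Since $|\chi(u)-\alpha_n|\le e^{-mB(x)+o(n)}$ and $\Phi_W(p)\ge-W(p)=-\rho$, we get
\[
|S(z)|\,\le\,e^{-m(\rho+\delta_2)+o(n)}\,\le\,e^{m(\Phi_W(p)-\delta_2)+o(n)} .
\]

The two cases and homogeneity show that, for some $\delta>0$ and all large $n$, we have $|R|\le e^{n(\Phi-\delta)}$ on $\widehat V$. Here $\Phi$ is the function in Lemma~\ref{lem:correct}.

\smallskip\noindent
{\bf Step 4.} \emph{The correction.} Let $R'$ be the form given by Lemma~\ref{lem:correct}. By (\ref{eq:chi}), the coefficients of both $\sigma^{n-m}F_\chi$ and $\sigma^{n-m}F_{1-\chi}$ are at least $e^{-o(n)}$ times those of $G_n$. For large $n$ they exceed the absolute values of the coefficients of $R'$. So the two forms
\[
\sigma^{n-m}F_\chi-R'\qquad\text{and}\qquad\sigma^{n-m}F_{1-\chi}+R'
\]
have nonnegative coefficients. Their sum is $\sigma^n$, so the first one equals $F_{\psi_n}$ for a test $\psi_n$. This test is exact, because $F_{\psi_n}-\alpha_n\sigma^n=R-R'\in\I$. Finally,
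\[
1-F_{\psi_n}(q)\,\le\,2F_{1-\chi}(q)\,\le\,e^{m\Phi_A(q)+o(n)}\qquad\text{for all } q\in\Delta .
\]
For the finitely many remaining $n$ we use the constant test $\alpha_n$.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:main}]
For an integer $j>k$, let $Q_j$ be the set of $q\in\Delta$ whose entries are all at least $1/j$. Pick $p\in M$. By (a), we have $\tau(q)\le\D pq\le\log j$ on $Q_j$. The functions $\D{\cdot}{q}$ with $q\in Q_j$ are equicontinuous. Hence
\[
w_j(x)\,=\,\sup_{q\in Q_j}\bigl(\tau(q)-\D xq\bigr)
\]
is finite and continuous. Also $H-w_j$ is concave, as an infimum of affine functions. So $A=(w_j-1/j)_+$ is a weight. On its closed support we have $w\ge w_j\ge1/j$. By (a), that support avoids $\{x:\D xM\le r\}$. Since $A\le w$, condition (b) gives $\Phi_A\ge0$ on $V$. This implies (\ref{eq:amoeba}) by homogeneity.

We apply Proposition~\ref{prop:core} with $\varepsilon\log j\le1/j$. For $q\in Q_j$ we have $\Phi_A(q)\le-\tau(q)+1/j$. Thus there is an integer $n_j$ such that, for each $n\ge n_j$, some exact test of level $\alpha_n$ satisfies
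\[
1-F_{\psi_n}(q)\,\le\,e^{-n(\tau(q)-3/j)}\qquad\text{for all } q\in Q_j .
\]
Make the $n_j$ strictly increasing, and use the $j$th construction when $n_j\le n<n_{j+1}$. The resulting sequence attains $\tau$.
\end{proof}

\section{R\'enyi Divergences}

We next evaluate condition (b) for a single alternative $q\in\Delta^\circ$. For a nonzero vector $y\ge0$ and an order $s>1$, the R\'enyi divergence is
\[
D_s(y\,\Vert\,q)\,=\,\frac1{s-1}\log\sum_i y_i^s\,q_i^{1-s}.
\]
The vector $y$ is not normalized here. The number $D_V(q)$ in (\ref{eq:DV}) is the infimum of $D_s(|z|\,\Vert\,q)$ over $z\in V$ and $s>1$.

\begin{lemma}\label{lem:dual}
If $y\ge0$ and $\sigma(y)\ge1$, then
\[
\max\Bigl\{\sum_i x_i\log\frac{y_i}{q_i}\,:\,x\in\Delta,\ \D xy\le0\Bigr\}\,=\,\inf_{s>1}D_s(y\,\Vert\,q).
\]
\end{lemma}

\begin{proof}
If $\sigma(y)=1$ then only $x=y$ is feasible, and $D_s(y\,\Vert\,q)$ decreases to $\D yq$ as $s\to1$. If $\sigma(y)>1$ then $y/\sigma(y)$ is strictly feasible, so Lagrange duality applies on the face of $\Delta$ given by the support of $y$. For a multiplier $\lambda>0$, the maximum of $\sum_i x_i\log(y_i/q_i)-\lambda\D xy$ over that face is $\lambda\log\sum_i y_i(y_i/q_i)^{1/\lambda}$. This equals $D_s(y\,\Vert\,q)$ for $s=1+1/\lambda$. The multiplier $\lambda=0$ is the limit $s\to\infty$.
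\end{proof}

We obtain the following version of Stein's lemma and of Hoeffding's theorem.

\begin{theorem}\label{thm:stein}
Let $M$ be an algebraic model, let $q\in\Delta^\circ$, and let the levels $\alpha_n$ satisfy (\ref{eq:levels}). Let $b_n(q)$ be the least error of the second kind at $q$ among all exact tests of level $\alpha_n$. Then
\[
\lim_{n\to\infty}\,-\tfrac1n\log b_n(q)\,=\,\min\bigl(K_r(q),\,D_V(q)\bigr).
\]
For a constant level the limit is $D_V(q)$. Moreover, $D_V(q)>0$ whenever $q\notin M$.
\end{theorem}

\begin{proof}
Let $\tau$ take the value $\tau_0$ at $q$ and vanish elsewhere. Then $w(x)=(\tau_0-\D xq)_+$. Condition (a) says that $\tau_0\le K_r(q)$. By Lemma~\ref{lem:dual}, condition (b) says that $\tau_0\le D_V(q)$. The formula follows from Theorem~\ref{thm:main} and Remark~\ref{rem:subseq}. Since $M\subset V$, we have $D_V(q)\le\min_{p\in M}\D pq=K_0(q)$. This gives the second claim.

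For the last claim, let $z\in V$ and $p=|z|/\Vert z\Vert$. Then $\Vert z\Vert\ge1$, and
\[
D_s(|z|\,\Vert\,q)\,=\,\tfrac{s}{s-1}\log\Vert z\Vert+D_s(p\,\Vert\,q)\,\ge\,\log\Vert z\Vert+\D pq .
\]
If $D_V(q)=0$, then there is a sequence in $V$ along which $\Vert z\Vert\to1$ and $p\to q$. A limit point $z\in V$ has $|z|=q$ and $\sigma(z)=1$. Hence $z=q$, and so $q\in M$.
\end{proof}

Thus exactness truncates Hoeffding's trade-off curve $r\mapsto K_r(q)$ at the height $D_V(q)$, and it changes nothing else. In particular, for every $r<\D qM$ there are exact tests of level $e^{-nr+o(n)}$ whose power at $q$ tends to one. The threshold $\D qM$ is the same as for conservative tests.

\begin{corollary}\label{cor:free}
The following are equivalent for an algebraic model $M$:
\begin{itemize}
\item[\rm(i)] $D_V(q)=K_0(q)$ for all $q\in\Delta^\circ$;
\item[\rm(ii)] for every $z\in V$ there exists $p\in M$ with $\D p{|z|}\le0$;
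\item[\rm(iii)] for all levels satisfying (\ref{eq:levels}), every target that is attained by conservative tests is also attained by exact tests.
\end{itemize}
These conditions hold if $\I$ is generated by differences of monomials.
\end{corollary}

\begin{proof}
Assume (i), and let $z\in V$. Choose $q^{(j)}\in\Delta^\circ$ with $q^{(j)}\ge(1-1/j)\,|z|/\Vert z\Vert$. Letting $s\to\infty$ gives $D_V(q^{(j)})\le\log\Vert z\Vert-\log(1-1/j)$. By (i), the same bound holds for $\D{p^{(j)}}{q^{(j)}}$ with some $p^{(j)}\in M$. By lower semicontinuity, a limit point $p$ of the $p^{(j)}$ satisfies (ii).

Assume (ii). A target attained by conservative tests satisfies (a), so $w=0$ on $M$. Then (b) holds with $x=p$, and (iii) follows. If (iii) holds, then exact tests of constant level attain $K_0$, and Theorem~\ref{thm:stein} gives (i).

Finally, if $\I$ is generated by differences of monomials, then $z\in V$ implies $|z|\in\widehat V$. So $p=|z|/\Vert z\Vert$ lies in $M$, and $\D p{|z|}=-\log\Vert z\Vert\le0$.
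\end{proof}

\begin{example}
Let $k=3$, write $p=(\frac13+\xi,\frac13+\zeta,\frac13-\xi-\zeta)$, and let $M$ be the curve $\zeta^2=\xi^3$. For small $h>0$, let $q$ be the point $(\xi,\zeta)=(-h,0)$. Since $\xi\ge0$ on $M$, the exponent $K_0(q)$ has order $h^2$. The non-real point $z\in V$ with $(\xi,\zeta)=(-h,\mathrm{i}\,h^{3/2})$ gives
\[
D_V(q)\,\le\,D_2(|z|\,\Vert\,q)\,=\,\log\Bigl(1+\sum_i\frac{|z_i-q_i|^2}{q_i}\Bigr)\,=\,O(h^3).
\]
Hence exact tests lose almost the whole exponent at $q$. \hfill$\diamondsuit$
\end{example}

We return to quasisymmetry. The deformation from $\QS_0$ to $\QS_t$ is flat, but the behavior of exact tests changes as soon as $t$ is positive.

\begin{theorem}\label{thm:QS}
Let $I\ge3$ and $M=\QS_t$. If $t=0$, then the conditions of Corollary~\ref{cor:free} hold. If $0<t\le1$, then
\[
\inf_{q\in\Delta^\circ\setminus M}\ \frac{D_V(q)}{K_0(q)}\,=\,0 .
\]
\end{theorem}

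\begin{proof}
The case $t=0$ follows from Example~\ref{ex:QS}. Let $t>0$, fix $0<\delta<t/2$, and put $c=(1+2\delta)/(1+t)<1$. In (\ref{eq:QS}) we take $a_1=-c$, $a_2=c$, and $a_i=0$ for $i\ge3$. Then
\[
1+a_1-ta_2=-2\delta\qquad\text{and}\qquad 1+a_2-ta_1=2+2\delta ,
\]
and all other factors $1+a_i-ta_j$ are positive. Let $p^0\in M$ be a table with these $a_i$, with $x_{12}=0$, and with all other $x_{ij}$ positive. For $0<h<1$, define $z$ by $z_{12}=-\delta h$, $z_{21}=(1+\delta)h$, and $z_{ij}=(1-h)p^0_{ij}$ in the other cells. Then $z\in V$ and $\Vert z\Vert=1+2\delta h$. The table $q=|z|/\Vert z\Vert$ is positive. Letting $s\to\infty$ in (\ref{eq:DV}) gives
\[
D_V(q)\,\le\,\log\Vert z\Vert\,\le\,2\delta h .
\]

We next bound $K_0(q)$ from below. Substitution into (\ref{eq:cubic}) shows that
\[
P'(p^0)=(1+t)^2(2+2\delta)\,x_{13}x_{23}\qquad\text{and}\qquad P''(p^0)=(1+t)^2\,2\delta\,x_{13}x_{23}.
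\]
Both numbers are positive. Since $P_t$ vanishes on $M$, every $p\in M$ near $p^0$ has $p_{12}=p_{21}=0$. As $h\to0$ we have $q\to p^0$ and $K_0(q)\le\D{p^0}q\to0$. Hence any minimizer $p\in M$ of $\D pq$ tends to $p^0$. For small $h$ we conclude that
\[
K_0(q)\,\ge\,-\log(1-q_{12}-q_{21})\,\ge\,q_{12}+q_{21}\,=\,\frac{(1+2\delta)h}{1+2\delta h}\,\ge\,h .
\]
So $q\notin M$ and $D_V(q)/K_0(q)\le2\delta$. Now let $\delta\to0$.
\end{proof}

\section{Local Power}

In this section we fix a level $\alpha\in(0,1)$ and a positive point $p\in M$, which may be singular. Consider the Euclidean space $E=\{\theta\in\R^k:\sum_i\sqrt{p_i}\,\theta_i=0\}$ with its standard Gaussian measure $\gamma$. For $\theta\in\C^k$, let $p(\theta)$ be the vector with entries $p_i+\sqrt{p_i}\,\theta_i$. The \emph{local power function} of a test $\psi_n$ is
\[
\beta_n(\theta)\,=\,F_{\psi_n}\bigl(p(\theta/\sqrt n)\bigr),\qquad\theta\in E .
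\]
The standardized table $y(u)$ has entries $(u_i-np_i)/\sqrt{np_i}$. It lies in $E$, and under $p(\theta/\sqrt n)$ its law tends to the translate of $\gamma$ by $\theta$. For $g\in L^2(\gamma)$ we consider the entire function
\[
\beta_g(\theta)\,=\,\int_E g(y)\,e^{\theta\cdot y-\theta\cdot\theta/2}\,d\gamma(y).
\]
A \emph{Gaussian test} is a measurable function $\psi:E\to[0,1]$. Its power function is $\beta_\psi$.

Let $\I_p$ be the ideal of real polynomials on $E$ that vanish whenever $p(\theta)\in M$. The forms of lowest degree of its elements span a homogeneous ideal $\J$. This is the \emph{ideal of the tangent cone} at $p$. Each nonzero form in $\J$ is the lowest form of an element of $\I_p$. Our second main result is the following.

\begin{theorem}\label{thm:local}
Let $p$ be a positive point of an algebraic model $M$. A function $\beta:E\to\R$ is the pointwise limit of the local power functions of a sequence of exact tests of level $\alpha$ if and only if $\beta=\beta_\psi$ for a Gaussian test $\psi$ and every homogeneous term of the Taylor series of $\beta-\alpha$ at the origin lies in $\J$.
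\end{theorem}

The proof needs two lemmas. For $v\in E$, let $\partial_v^*h=(v\cdot y)h-\partial_vh$. These operators commute. For a polynomial $f$ on $E$, we define $f(\partial^*)$ by substituting $\partial_v^*$ for the linear form $v\cdot\theta$. Integration by parts gives
\begin{equation}\label{eq:parts}
\beta_{f(\partial^*)h}\,=\,f\cdot\beta_h
\end{equation}
when $h$ is a polynomial or lies in $C_c^\infty(E)$. Let $\mathcal W$ be the span of the functions $f(\partial^*)h$, where $f\in\J$ and $h\in C_c^\infty(E)$. Such functions are the ones produced by the method of \citet{Wij}. The first lemma realizes them by functions of tables.

\begin{lemma}\label{lem:discrete}
For each $g\in\mathcal W$ there are functions $g_n$ on the tables of size $n$ such that $F_{g_n}\in\I$ and $\max_u|g_n(u)-g(y(u))|\to0$.
\end{lemma}

\begin{proof}
We may assume that $g=f(\partial^*)h$, where $f\in\J$ is a form of degree $d$. By homogenizing an element of $\I_p$, we find a form $\widetilde f\in\I$ such that $\widetilde f(p(\theta))$ has lowest form $f$ on $E$. Let $\pi:\R^k\to E$ be the orthogonal projection. For $\theta=\pi\theta+\lambda\sqrt p$ near the origin we have $p(\theta)=(1+\lambda)\,p\bigl(\pi\theta/(1+\lambda)\bigr)$. Hence the lowest form of $\widetilde f(p(\theta))$ on all of $\R^k$ is $f\circ\pi$. Extend $h$ to a function $\widetilde h\in C_c^\infty(\R^k)$.

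Let $\mathbf e_i$ be the unit vectors. On functions $\varphi$ of $u\in\R^k$ we define the commuting operators
\[
(T_i\varphi)(u)\,=\,\frac{u_i}{n}\,\varphi(u-\mathbf e_i).
\]
Write $F^{(m)}_\varphi$ for the form defined by the restriction of $\varphi$ to tables of size $m$. Then $F^{(m)}_{T_i\varphi}=\frac mn z_iF^{(m-1)}_\varphi$. Consequently, the function $g_n=n^{d/2}\widetilde f(T_1,\ldots,T_k)(\widetilde h\circ y)$ has the property that $\widetilde f$ divides $F_{g_n}$.

Put $s_i=\sqrt{np_i}$. In the coordinates $y$ we have $T_i=p_i+\sqrt{p_i/n}\,U_i$, where
\[
(U_i\varphi)(y)\,=\,y_i\,\varphi(y-\mathbf e_i/s_i)+s_i\bigl(\varphi(y-\mathbf e_i/s_i)-\varphi(y)\bigr).
\]
If $\varphi_n\to\varphi$ in $C_c^\infty(\R^k)$, then $U_i\varphi_n\to(y_i-\partial_i)\varphi$ in $C_c^\infty(\R^k)$. It follows that $g_n=n^{d/2}\widetilde f\bigl(p(U/\sqrt n)\bigr)\widetilde h$ converges uniformly to $(f\circ\pi)(y-\partial)\,\widetilde h$. This operator involves only directions in $E$, so the limit restricts to $g$ on $E$.
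\end{proof}

For bounded measurable $g$ and $-1<s<1$, the Mehler operator is
\[
(\mathcal P_sg)(y)\,=\,\int_E g\bigl(sy+\sqrt{1-s^2}\,y'\bigr)\,d\gamma(y').
\]
The function $\mathcal P_sg$ is continuous, it obeys the same bounds as $g$, and it tends to $g$ in $L^2(\gamma)$ as $s\to1$. Let $f_j$ be the term of degree $j$ in $\beta_g$. By (\ref{eq:parts}), the Hermite expansion of $g$ is $\sum_jf_j(\partial^*)1$. Mehler's formula says that the Taylor series of $(\mathcal P_sg)(y)$ at $s=0$ is $\sum_js^j\,(f_j(\partial^*)1)(y)$.

\begin{lemma}\label{lem:synthesis}
Let $\mu$ be a finite signed measure on $E$ that annihilates $\mathcal W$. If $g$ is bounded and measurable, and all terms $f_j$ of $\beta_g$ lie in $\J$, then $\int\mathcal P_sg\,d\mu=0$ for $-1<s<1$.
\end{lemma}

\begin{proof}
We have $\partial_v^*h=-e^{y\cdot y/2}\,\partial_v(e^{-y\cdot y/2}h)$. So the hypothesis on $\mu$ says that the distribution $e^{y\cdot y/2}\mu$ is killed by $f(\partial)$ for every form $f\in\J$. This property is invariant under dilations. For $\lambda>1$, define $\mu_\lambda$ by
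\[
\int\varphi\,d\mu_\lambda\,=\,\int\varphi(\lambda y)\,e^{-(\lambda^2-1)\,y\cdot y/2}\,d\mu(y).
\]
Then $e^{y\cdot y/2}\mu_\lambda$ is the image of $e^{y\cdot y/2}\mu$ under $y\mapsto\lambda y$. Hence $\mu_\lambda$ also annihilates $\mathcal W$. For bounded continuous $\varphi$ we have $\int\varphi\,d\mu_\lambda\to\int\varphi\,d\mu$ as $\lambda\to1$. We may therefore replace $\mu$ by $\mu_\lambda$, and thus assume that $\int e^{c\,y\cdot y}\,d|\mu|<\infty$ for some $c>0$. By cutting off the constant function $1$, we see that $\mu$ now annihilates the polynomials $f_j(\partial^*)1$.

Consider the kernel representation
\[
(\mathcal P_sg)(y)\,=\,\bigl(2\pi(1-s^2)\bigr)^{-(k-1)/2}\int_E g(v)\,\exp\Bigl(-\frac{(v-sy)\cdot(v-sy)}{2(1-s^2)}\Bigr)dv .
\]
Fix $s_0\in(-1,1)$. For complex $s$ close to $s_0$, the real part of the exponent is at most $-\frac14(v-s_0y)\cdot(v-s_0y)+c\,y\cdot y$. So $(\mathcal P_sg)(y)$ is holomorphic in $s$ near $s_0$, and it is bounded there by a constant times $e^{c\,y\cdot y}$. Hence $s\mapsto\int\mathcal P_sg\,d\mu$ is real analytic on $(-1,1)$, and we may differentiate under the integral sign. Its Taylor coefficients at $s=0$ are the numbers $\int f_j(\partial^*)1\,d\mu=0$. So it vanishes identically.
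\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $\theta$ lie in the complexification of $E$, and put $z=p(\theta/\sqrt n)$. Then
\[
\Vert z\Vert\,\le\,\sum_i\frac{|z_i|^2+p_i^2}{2p_i}\,=\,1+\frac1{2n}\sum_i|\theta_i|^2 .
\]
So every local power function satisfies $|\beta_n(\theta)|\le\exp(\frac12\sum_i|\theta_i|^2)$. By Vitali's theorem, pointwise convergence on $E$ implies locally uniform convergence and convergence of all Taylor coefficients.

Suppose that the $\psi_n$ are exact and that $\beta_n\to\beta$. The local multinomial experiments converge to the Gaussian shift experiment on $E$. By Le Cam's representation theorem \citep[Theorem 15.1]{vdV}, a pointwise limit of power functions is a power function in the limit experiment. Thus $\beta=\beta_\psi$ for a Gaussian test $\psi$.

Fix $j$, and let $\mathcal L$ be the space of truncations to degree at most $j$ of the elements of $\I_p$. Choose a basis of $\mathcal L$ that is adapted to the filtration by order of vanishing at the origin. The lowest forms of its members are linearly independent, and they lie in $\J$. The rescaled spaces $\mathcal L_n=\{f(\theta/\sqrt n):f\in\mathcal L\}$ converge in the Grassmannian to the span of these forms. By exactness, the truncation of $\beta_n-\alpha$ lies in $\mathcal L_n$. Hence the truncation of $\beta-\alpha$ lies in $\J$. Since $j$ is arbitrary and $\J$ is homogeneous, this proves necessity.

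For the converse, let $\mathcal C=\{g\in\mathcal W:-\alpha\le g\le1-\alpha\}$. Given $g\in\mathcal C$, take $g_n$ from Lemma~\ref{lem:discrete}. For a suitable sequence $\varepsilon_n\to0$, the functions $\alpha+(1-\varepsilon_n)g_n$ take values in $[0,1]$. They are exact tests. By the central limit theorem, their local power functions converge to $\beta_{\alpha+g}$.

Now let $\psi$ be a Gaussian test as in the statement, and put $g_0=\psi-\alpha$. We claim that $g_0$ lies in the weak-$*$ closure of $\mathcal C$ in $L^\infty(\gamma)$. If not, then there exists $\omega\in L^1(\gamma)$ with
\begin{equation}\label{eq:separate}
\int g_0\,\omega\,d\gamma\ >\ c\,:=\,\sup_{g\in\mathcal C}\int g\,\omega\,d\gamma\ \ge\ 0 .
\end{equation}
The functional $N(g)=\sup_y\max\bigl(g(y)/(1-\alpha),\,-g(y)/\alpha\bigr)$ is sublinear and comparable to the supremum norm. On $\mathcal W$ we have $\int g\,\omega\,d\gamma\le cN(g)$. By the Hahn--Banach and Riesz theorems, there is a finite signed measure $\nu$ that agrees with $\omega\gamma$ on $\mathcal W$ and satisfies $\int g\,d\nu\le cN(g)$ for all $g\in C_0(E)$. By using cutoffs, this inequality extends to bounded continuous $g$. Lemma~\ref{lem:synthesis}, applied to $\mu=\nu-\omega\gamma$, gives
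\[
\int(\mathcal P_sg_0)\,\omega\,d\gamma\,=\,\int\mathcal P_sg_0\,d\nu\,\le\,c\,N(\mathcal P_sg_0)\,\le\,c .
\]
Letting $s\to1$ contradicts (\ref{eq:separate}). The claim follows.

Bounded sets in $L^\infty(\gamma)$ are weak-$*$ metrizable, so $g_0$ is the limit of a sequence $g^{(j)}\in\mathcal C$. Then $\beta_{\alpha+g^{(j)}}\to\beta_\psi$ pointwise, and hence locally uniformly by equicontinuity. Each $\beta_{\alpha+g^{(j)}}$ is a locally uniform limit of local power functions of exact tests. A diagonal sequence of these tests has the limit $\beta_\psi$.
\end{proof}

Let $\mathcal T\subset E$ be Chernoff's real tangent cone. It consists of all limits of sequences $\lambda_j\theta_j$ with $\lambda_j>0$, $\theta_j\to0$ and $p(\theta_j)\in M$. The ideal $\J$ vanishes on $\mathcal T$, but it may be smaller than the ideal of all real polynomials that do so.

\begin{corollary}
The following are equivalent at a positive point $p\in M$:
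\begin{itemize}
\item[\rm(i)] every Gaussian power function that equals $\alpha$ on $\mathcal T$ is a limit of local power functions of exact tests of level $\alpha$;
\item[\rm(ii)] $\J$ is the ideal of all real polynomials that vanish on $\mathcal T$.
\end{itemize}
\end{corollary}

\begin{proof}
An entire function vanishes on the cone $\mathcal T$ if and only if its homogeneous terms do. So (ii) implies (i), by Theorem~\ref{thm:local}. Conversely, let $f\notin\J$ be a form that vanishes on $\mathcal T$. Take a nonzero $h\ge0$ in $C_c^\infty(E)$, scaled so that $\psi=\alpha+f(\partial^*)h$ is a test. By (\ref{eq:parts}), the function $\beta_\psi-\alpha=f\beta_h$ vanishes on $\mathcal T$. Its lowest term is $\beta_h(0)f$, which is not in $\J$.
\end{proof}

\begin{example}
Let $I=3$, and fix distinct values $t_1,\ldots,t_m\in[0,1]$. Suppose that we wish to test whether at least one of the models $\QS_{t_1},\ldots,\QS_{t_m}$ holds. The cubics $P_{t_j}$ are pairwise non-proportional, so the ideal of the union $M$ is generated by their product. Let $p$ be a positive symmetric table. By (\ref{eq:cubic}), the lowest form of each $P_t$ at $p$ is a positive multiple of
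\[
L(\theta)\,=\,\frac{\theta_{12}-\theta_{21}}{\sqrt{p_{12}}}+\frac{\theta_{23}-\theta_{32}}{\sqrt{p_{23}}}+\frac{\theta_{31}-\theta_{13}}{\sqrt{p_{13}}}\,.
\]
Thus $\mathcal T$ is the hyperplane $L=0$ for every $m$, whereas $\J=\langle L^m\rangle$.

Consider the one-sided and the symmetric two-sided Gaussian test based on $L(y)$. The second is the limit of the likelihood ratio test. Their power functions are power series in $L$. After subtracting $\alpha$, these begin in degrees one and two respectively. By Theorem~\ref{thm:local}, both are limits of exact tests when $m=1$. Only the two-sided one is a limit when $m=2$, and neither is a limit when $m\ge3$. \hfill$\diamondsuit$
\end{example}

\begin{remark}
For given $n$ and $q$, a most powerful exact test is the solution of a linear program, with the linear constraints (\ref{eq:exact}). Theorems~\ref{thm:stein} and~\ref{thm:local} describe the asymptotic value of this program. Their proofs give no explicit rate of convergence.
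\end{remark}

\end{document}
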